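# Relative Loss Bounds from Noise-Free Loss Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line regression with an arbitrary compact convex set of weights and an arbitrary compact set of inputs. Kivinen and Warmuth showed that a suitable parameterization function gives their general additive algorithm a relative loss bound, and hence a small loss on noise-free data. We prove a converse. Suppose that some algorithm, of any kind, has total square loss at most $M$ on all noise-free sequences of length $\ell$. Then there is a parameterization function with which the additive algorithm has loss at most $K+O(\sqrt{KM\ln^3\ell}+M\ln^3\ell)$ on every sequence on which the best fixed weights have loss at most $K$. Thus, in convex problems, the additive algorithm is nearly optimal even among algorithms that exploit the infinite precision of exact outcomes. The exponent 3 is the best possible: there are problems on which every relative loss bound of this form, for every algorithm, loses a factor $\ln^{3-o(1)}\ell$. The upper bound extends to matching losses and to any number $k$ of outputs with independently chosen weight vectors. If the outputs are coupled, an extra factor $k$ is sufficient and can be necessary.

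**Keywords:** on-line prediction, relative loss bounds, realizable regression, mirror descent, Bregman divergences

## 1. Introduction

In on-line regression, an algorithm receives at trial $t$ an input $x_t$ from a set $\mathcal X\subset\mathbf R^n$, makes a prediction $\hat y_t\in\mathbf R^k$, and then sees the outcome $y_t\in\mathbf R^k$. It is compared with the weight matrices in a convex set $\mathcal W\subset\mathbf R^{k\times n}$. The easiest case is that of a *noise-free* sequence, in which $y_t=\Omega x_t$ for one $\Omega\in\mathcal W$ and all $t$. We write

$$M_\ell=\inf_{\text{algorithms}}\ \sup\ \sum_t\|y_t-\hat y_t\|^2, \tag{1}$$

where the supremum is over noise-free sequences of length at most $\ell$, and the norm is Euclidean.

Kivinen and Warmuth (2001) analyzed a family of algorithms that need no assumption about the outcomes. Their *general additive algorithm* adds up the negative gradients of the loss and maps the sum to a weight matrix by a *parameterization function* $\psi$. It is a form of mirror descent (Nemirovski & Yudin, 1983), and it includes gradient descent and exponentiated gradient as special cases. For the halved square loss, their main theorem says that

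$$\mathrm{Loss}(\mathrm{GA})\le \mathrm{Loss}(\Omega)+2\sqrt{KA}+4A\qquad\text{whenever }\mathrm{Loss}(\Omega)\le K. \tag{2}$$

Here $A=bR$, where $b$ bounds the derivative of $\psi$ in the directions of the inputs and $R$ bounds the divergence between $\Omega$ and the initial weights. Letting $K$ tend to zero shows that $M_\ell\le 8A$.

The theorem turns a good parameterization function into a good algorithm. It does not say when such a function exists. For the usual pairs of norms, the known functions are matched by lower bounds (Littlestone, Long, & Warmuth, 1995; Cesa-Bianchi, Long, & Warmuth, 1996; Kivinen & Warmuth, 1997). We ask whether this is so in general. If a problem is easy in the noise-free case, must there be an additive algorithm that solves it, with or without noise?

There is reason to doubt this. A noise-free outcome is an exact real number, and an algorithm may use all of its digits. It can solve ill-conditioned linear systems, and after $n$ independent inputs it never errs again. Without convexity, one exact outcome can identify a target that takes arbitrarily many noisy outcomes to learn.

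Our main result is that for convex $\mathcal W$ the answer is nevertheless yes. With one output, there is always a parameterization function for which (2) holds with

$$A=O(M_\ell\ln^3\ell). \tag{3}$$

The constant is absolute. In particular, it does not depend on $n$, $\mathcal W$ or $\mathcal X$. We also construct problems on which no algorithm satisfies (2) unless

$$A=\Omega\!\left(M_\ell\,\frac{\ln^3\ell}{(\ln\ln\ell)^2}\right). \tag{4}$$

The worst-case price of passing from noise-free bounds to relative loss bounds is therefore a factor $\ln^{3+o(1)}\ell$.

The key to (3) is a way of rounding outcomes. Ordinary rounding is useless here, because a noise-free algorithm promises nothing on a sequence that is even slightly inconsistent. We instead move the target. Before each outcome is revealed, we mix into the target a small amount of another matrix that agrees with all earlier outcomes. The sequence stays exactly noise-free, and the new outcome can be made to fall into a set of polynomial size. An exact outcome is then worth only $O(\ln\ell)$ bits. The other two logarithms come from combining $O(\ln\ell)$ copies of the noise-free algorithm that run at different sampling rates.

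The closest earlier result is the universality theorem of Srebro, Sridharan, and Tewari (2011), sharpened by Gatmiry, Schneider, and Jegelka (2024). It says that mirror descent matches any algorithm that has small regret on *all* sequences of linear losses. Such algorithms exist when the sequential Rademacher complexity, or the sequential fat-shattering dimension, is small (Rakhlin, Sridharan, & Tewari, 2015; Block, Dagan, & Rakhlin, 2021). Daskalakis and Golowich (2022) bound noise-free losses from above in terms of this dimension. The reverse implication is false for general classes, and Attias et al. (2023) characterize the noise-free loss by a different dimension, defined by trees with exact labels; see also Doron-Arad, Mehalel, and Mossel (2026). For symmetric convex classes and inputs fixed in advance, approximate shattering can be made exact (see Mendelson & Schechtman, 2004). To our knowledge, no such connection was known for adaptively chosen inputs.

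We use several known techniques. Simulating a noise-free algorithm by a pool of experts is due to Ben-David, Pál, and Shalev-Shwartz (2009), and Raman, Subedi, and Tewari (2024) run such experts on random subsets of the trials. Chaining with a quadratic offset appears in Rakhlin and Sridharan (2014). Defining a potential as a supremum over martingales goes back to Pisier (1975); see also Rakhlin, Shamir, and Sridharan (2012). What is new is the exact rounding, the resulting bound (3), and the construction behind (4).

Section 2 describes the rounding. Section 3 recalls the additive algorithm and the properties it needs from its parameterization function. Section 4 states and proves the upper bound, and Section 5 gives the lower bounds.

## 2. Noise-free regression problems

Throughout, $\mathcal W\subset\mathbf R^{k\times n}$ is nonempty, compact and convex unless we say otherwise, and $\mathcal X\subset\mathbf R^n$ is nonempty and compact. We may take the algorithms in (1) to be deterministic, since replacing a random prediction by its mean does not increase the expected square loss.

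*Example 1.* This example, of a kind noted by Bartlett, Long, and Williamson (1996), shows what can happen without convexity. Let $k=1$ and let the inputs be the unit vectors. For each $s\in\{-1,1\}^n$, take the weight vector with components $\omega_i=s_i+\frac12\sum_j2^{-j}s_j$. Any one outcome determines $s$, so $M_\ell\le 9/4$. Lemma 7 below shows that (2) for sequences of length $n$ requires $A\ge n/2$.

*Example 2.* With many outputs, a convex set can behave similarly. Let $k=n+1$, and again use the unit vectors as inputs. For $u\in[-1,1]^n$, define $\Omega_u$ by $\Omega_ue_i=(u_i,\,u/\sqrt n)$. These matrices form a convex set. The first outcome reveals $u$, so $M_\ell\le2$.

In Example 2 one outcome carries about $k$ useful bits. We now show that in a convex problem it never carries much more.

**Proposition 1.** *Let $\mathcal C\subset\mathbf R^k$ be nonempty, compact and convex, and let $0<\alpha\le1$. There is a set $\mathcal F\subset\mathcal C$ of at most $(3k/\alpha)^k$ points that meets $(1-\alpha)y+\alpha\,\mathcal C$ for every $y\in\mathcal C$.*

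**Proof:** The claim is invariant under affine bijections and is trivial for a single point. Let the affine hull of $\mathcal C$ have dimension $d\ge1$. By John's (1948) theorem, we may assume $\mathcal B\subset\mathcal C\subset d\mathcal B$, where $\mathcal B$ is the unit ball of $\mathbf R^d$. Let $\mathcal F$ be a maximal subset of $\mathcal C$ with all distances greater than $\alpha$. Comparing volumes gives $|\mathcal F|\le(1+2d/\alpha)^d\le(3k/\alpha)^k$. For $y\in\mathcal C$, the point $(1-\alpha)y$ lies in $\mathcal C$. By maximality, some point of $\mathcal F$ lies in $(1-\alpha)y+\alpha\mathcal B\subset(1-\alpha)y+\alpha\,\mathcal C$. □

A *decoder* over a finite alphabet $\Sigma$ is an on-line algorithm that receives a symbol of $\Sigma$ in place of each outcome. It reads $x_i$, predicts $\hat y_i$, reads the symbol, and then outputs a corrected value $z_i$. A *teacher* knows the target $\Omega$ and chooses the $i$th symbol as a function of $\Omega$ and $x_1,\dots,x_i$.

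**Proposition 2.** *Suppose that some algorithm has total squared error at most $M$ on all noise-free sequences of length at most $m$. Put $\Lambda=k\ln(6km^{3/2})$. There are an alphabet with $\ln|\Sigma|\le\Lambda$, a decoder and a teacher such that, for every $\Omega\in\mathcal W$ and every input sequence of any length $\nu$,*

$$\|z_i-\Omega x_i\|^2\le \frac Mm\quad\text{for all } i,\qquad \sum_{i=1}^\nu\|\hat y_i-\Omega x_i\|^2\le4M\Big(1+\frac\nu m\Big). \tag{5}$$

**Proof:** The first prediction of the given algorithm is within $\sqrt M$ of every possible outcome. Hence

$$\|\Omega x-\Omega'x\|\le2\sqrt M\qquad\text{for all }\Omega,\Omega'\in\mathcal W,\ x\in\mathcal X. \tag{6}$$

Let $\alpha=1/(2m^{3/2})$, and assume first that $\nu\le m$. The decoder runs the given algorithm, using the values $z_i$ as outcomes. Before trial $i$ it knows the compact convex set

$$\mathcal W_i=\{\Xi\in\mathcal W:\ \Xi x_s=z_s\text{ for all }s<i\}.$$

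It applies Proposition 1 to $\mathcal C=\{\Xi x_i:\Xi\in\mathcal W_i\}$, and the symbol selects $z_i\in\mathcal F$ through a fixed map of $\Sigma$ onto $\mathcal F$. Since $\mathcal F\subset\mathcal C$, the set $\mathcal W_{i+1}$ is nonempty whatever the symbol is. So the pairs $(x_i,z_i)$ always form a noise-free sequence, and $\sum_i\|\hat y_i-z_i\|^2\le M$.

The teacher maintains a matrix $\Omega_i\in\mathcal W_i$, starting from $\Omega_1=\Omega$. By Proposition 1, there are $z_i\in\mathcal F$ and $\Xi\in\mathcal W_i$ with $z_i=(1-\alpha)\Omega_ix_i+\alpha\,\Xi x_i$. The teacher sends a symbol for this $z_i$ and sets

$$\Omega_{i+1}=(1-\alpha)\Omega_i+\alpha\,\Xi\in\mathcal W_{i+1}.$$

By (6), one step changes the value of the teacher's matrix at any input by at most $2\alpha\sqrt M$. As $z_i=\Omega_{i+1}x_i$, we get $\|z_i-\Omega x_i\|\le2m\alpha\sqrt M=\sqrt{M/m}$. It follows that $\sum_i\|\hat y_i-\Omega x_i\|^2\le2M+2M$.

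For longer sequences, the decoder and the teacher both restart after every $m$ trials. □

Notice that the teacher needs all of $\Omega$, not only the current outcome. We therefore cannot apply the rounding directly to noisy data. We shall use it to show that the targets have short descriptions.

## 3. The general additive algorithm

We use the framework of Kivinen and Warmuth (2001). A *transfer function* $\phi:\mathbf R^k\to\mathbf R^k$ is the gradient of a convex function $P_\phi$. Its *matching loss* is

$$L_\phi(\phi(a),\phi(\hat a))=P_\phi(\hat a)-P_\phi(a)-(\hat a-a)\cdot\phi(a).$$

As they do, we assume that this is well defined and extend it by continuity to outcomes in the closure of the range. The function $\hat a\mapsto L_\phi(y,\phi(\hat a))$ is convex and has gradient $\phi(\hat a)-y$. We assume there is a constant $c>0$ with $\|y-\hat y\|^2\le2cL_\phi(y,\hat y)$. The identity, whose matching loss is half the square loss, has $c=1$. The softmax function, whose matching loss is the relative entropy, also admits $c=1$ by Pinsker's inequality.

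A *parameterization function* is the gradient $\psi=\nabla P$ of a smooth convex potential $P$ on $\mathbf R^{k\times n}$. With learning rate $\eta$, the algorithm GA starts from $\Theta_1=0$ and computes

$$\Omega_t=\psi(\Theta_t),\qquad \hat y_t=\phi(\Omega_tx_t),\qquad \Theta_{t+1}=\Theta_t-\eta(\hat y_t-y_t)x_t^{\mathrm T}. \tag{7}$$

Kivinen and Warmuth apply $\psi$ to each row separately. We shall do the same whenever $\mathcal W$ constrains the rows separately.

Write $\mathrm{Loss}(\mathrm{GA})=\sum_tL_\phi(y_t,\hat y_t)$ and $\mathrm{Loss}(\Omega)=\sum_tL_\phi(y_t,\phi(\Omega x_t))$. With the trace inner product, let

$$h(\Theta)=\max_{\Omega\in\mathcal W}\langle\Omega,\Theta\rangle,\qquad \Delta_\psi(\Theta',\Theta)=P(\Theta')-P(\Theta)-\langle\psi(\Theta),\Theta'-\Theta\rangle.$$

The next proposition is their loss bound, with an additional slack $\beta$ in the smoothness condition.

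**Proposition 3.** *Suppose that for all $\Theta$, all $r\in\mathbf R^k$ and all $x\in\mathcal X$,*

$$h(\Theta)\le P(\Theta)-P(0)+R,\qquad \Delta_\psi(\Theta+rx^{\mathrm T},\Theta)\le\|r\|^2+\beta. \tag{8}$$

*Let $A\ge2(R+\ell\beta)$ be positive. Consider any $\Omega\in\mathcal W$ and any sequence of at most $\ell$ trials with inputs in $\mathcal X$. For $\eta=1/(4c)$ we have*

$$\mathrm{Loss}(\mathrm{GA})\le2\,\mathrm{Loss}(\Omega)+4cA. \tag{9}$$

*If $\mathrm{Loss}(\Omega)\le K$, then a learning rate depending only on $K$, $c$ and $A$ gives*

$$\mathrm{Loss}(\mathrm{GA})\le\mathrm{Loss}(\Omega)+2\sqrt{KcA}+4cA. \tag{10}$$

**Proof:** Let $r_t=\eta(y_t-\hat y_t)$. Convexity of the loss in the activation, followed by (8), gives

$$\begin{aligned}\eta\big(\mathrm{Loss}(\mathrm{GA})-\mathrm{Loss}(\Omega)\big)&\le\sum_t\langle\Omega-\Omega_t,r_tx_t^{\mathrm T}\rangle\le R+\sum_t\Delta_\psi(\Theta_{t+1},\Theta_t)\\&\le A/2+2c\eta^2\,\mathrm{Loss}(\mathrm{GA}).\end{aligned}$$

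For $2c\eta=v/(1+v)$ with $v>0$, this becomes

$$\mathrm{Loss}(\mathrm{GA})\le(1+v)\,\mathrm{Loss}(\Omega)+cA(1+v)^2/v.$$

The choice $v=1$ gives (9). With $v=\sqrt{cA/(K+cA)}$, the right-hand side is at most $\mathrm{Loss}(\Omega)+2\sqrt{cA(K+cA)}+2cA$, which gives (10). □

## 4. Relative loss bounds

We wish to obtain a potential satisfying (8) when all we know is that some algorithm does well on noise-free data. We first state the result and discuss its consequences, and then give the proof.

**Theorem 4.** *Suppose that some algorithm has total squared error at most $M>0$ on all noise-free sequences of length at most $m$.*

*(a) There is a parameterization function $\psi$ with values in $\mathcal W$ such that, for every transfer function with constant $c$ and every length $\ell$, the bounds (9) and (10) hold with*

$$A=1000\,M\big(k\ln^3(2km)+\ell/m\big).$$

*(b) Suppose that $\mathcal W$ consists of all matrices whose rows lie in a compact convex set $\mathcal V\subset\mathbf R^n$. Then $\psi$ can be chosen to act on each row separately, and we can take*

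$$A=1000\,M\big(\ln^3(2m)+\ell/m\big).$$

*(c) If the hypothesis holds for every $m$, then a single $\psi$ gives (9) and (10) for all lengths, with $A=O(kM\ln^3(2kn))$.*

Taking $m=\ell$ gives (3). On noise-free data, part (b) says that the additive algorithm comes within a factor $O(\ln^3\ell)$ of the best possible algorithm, for any number of outputs.

The same is true for nonlinear transfer functions with $\mu I\preceq\mathrm D\phi\preceq cI$, at the cost of a factor $c/\mu$. Such a $\phi$ is a bijection and satisfies $L_\phi(\phi(a),\phi(\hat a))\ge\mu\|a-\hat a\|^2/2$. Hence no algorithm guarantees a matching loss below $\mu M_\ell/2$ on sequences with $y_t=\phi(\Omega x_t)$.

In part (c) the slack $\beta$ disappears, and the bound applies to the product $bR$ of Kivinen and Warmuth itself. With one output, the best value of this product therefore lies between $M_\infty/8$ and $O(M_\infty\ln^3(2n))$, where $M_\infty=\sup_\ell M_\ell$.

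The theorem is about existence. The potential we construct is defined by a supremum, and we do not claim that it can be evaluated efficiently.

We now turn to the proof. Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. A *strategy* is a finite sequence of pairs $(x_t,r_t)\in\mathcal X\times\mathbf R^k$ in which the $t$th pair is a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Let $\Lambda$ be as in Proposition 2, let $J$ be the integer with $m<2^J\le2m$, and put

$$R_0=72J^2\Lambda M,\qquad \beta=68M/m.$$

**Lemma 5.** *Under the hypothesis of Theorem 4, every strategy satisfies*

$$\mathrm E\Big[h\Big(\sum_t\epsilon_tr_tx_t^{\mathrm T}\Big)-\frac12\sum_{t:\,r_t\ne0}\big(\|r_t\|^2+\beta\big)\Big]\le R_0. \tag{11}$$

**Proof:** Let the strategy have length $\ell$. Put $V=\sum_t\|r_t\|^2$, and let $N$ be the number of nonzero $r_t$. For each sign sequence, fix a matrix $\Omega$ that attains the maximum in $h$. We must bound $\mathrm E\sum_t\epsilon_t\,r_t\cdot\Omega x_t$. Set

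$$\kappa=6J\Lambda,\qquad \gamma_j=\frac{2^j}{272M},\qquad \lambda_j=\gamma_j/\kappa.$$

We approximate the values $\Omega x_t$ at levels $j=0,\dots,J$. At level 0 we use $a_{0,t}=\Omega_0x_t$ for a fixed $\Omega_0\in\mathcal W$.

For $j\ge1$, let the variables $u_{j,t}$ be uniform on $[0,1)$, independent of each other and of the signs. Trial $t$ is *sampled at level $j$* if $u_{j,t}<\lambda_j\|r_t\|^2$. Given a string $s\in\Sigma^\ell$, run the decoder of Proposition 2 on the sampled trials, feeding it the symbols of $s$ in order. At a sampled trial, let $a_{j,t}(s)$ be its corrected value. At any other trial, let $a_{j,t}(s)$ be the prediction it would make on $x_t$, and leave its state unchanged. For fixed $s$ and fixed sampling variables, $a_{j,t}(s)$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$.

Let $\nu_j$ be the number of trials sampled at level $j$, with $\nu_0=0$. Then $\mathrm E\nu_j\le\lambda_j\mathrm EV$. All strings that begin with the teacher's $\nu_j$ symbols for $\Omega$ give the same values, which we denote by $a_{j,t}$. These strings make up a fraction at least $e^{-\Lambda\nu_j}$ of $\Sigma^\ell$.

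We first bound the approximation errors

$$Q_j=\sum_t\|r_t\|^2\,\|\Omega x_t-a_{j,t}\|^2.$$

By (6), $Q_0\le4MV$. Now let $j\ge1$ and condition on all the signs, so that $\Omega$ and the pairs $(x_t,r_t)$ are fixed. Let $e_t$ be the distance between $\Omega x_t$ and the prediction that the decoder, guided by the teacher, would make on $x_t$. It depends only on $u_{j,1},\dots,u_{j,t-1}$. With $p_t=\min\{1,\lambda_j\|r_t\|^2\}$, the second bound in (5) therefore gives

$$\mathrm E\sum_tp_te_t^2=\mathrm E\sum_{t\text{ sampled}}e_t^2\le4M(1+\lambda_jV/m).$$

A trial that is not sampled has $p_t=\lambda_j\|r_t\|^2$, so it contributes $p_te_t^2$ to $\lambda_jQ_j$. By the first bound in (5), the sampled trials together contribute at most $\lambda_jVM/m$. Multiplying by $\kappa$ and removing the conditioning, we obtain

$$\gamma_j\,\mathrm EQ_j\le4\kappa M+5\gamma_jM\,\mathrm EV/m. \tag{12}$$

Next we compare levels $j-1$ and $j$. For strings $s$ and $s'$, put $d_t(s,s')=r_t\cdot(a_{j,t}(s)-a_{j-1,t}(s'))$. Since $\cosh z\le e^{z^2/2}$, the variable

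$$\exp\Big(\gamma_j\sum_t\epsilon_td_t(s,s')-\frac{\gamma_j^2}2\sum_td_t(s,s')^2\Big)$$

has expectation at most 1. So does its average $Y$ over all pairs $(s,s')$, and hence $\mathrm E\ln Y\le0$.

We bound $Y$ from below by keeping only the pairs that begin with the teacher's symbols at both levels. They form a fraction at least $e^{-\Lambda(\nu_j+\nu_{j-1})}$ of all pairs, and they satisfy $\sum_td_t^2\le2Q_j+2Q_{j-1}$. Since $\mathrm E(\nu_j+\nu_{j-1})\le\frac32\lambda_j\mathrm EV$, we get

$$\mathrm E\sum_t\epsilon_t\,r_t\cdot(a_{j,t}-a_{j-1,t})\le\gamma_j\,\mathrm E(Q_j+Q_{j-1})+\frac{3\Lambda}{2\kappa}\mathrm EV. \tag{13}$$

For the remainder after level $J$, we apply $z\le2\gamma_Jz^2+1/(8\gamma_J)$ to each term with $r_t\ne0$:

$$\sum_t\epsilon_t\,r_t\cdot(\Omega x_t-a_{J,t})\le2\gamma_JQ_J+\frac N{8\gamma_J}. \tag{14}$$

The sum $\sum_t\epsilon_t\,r_t\cdot a_{0,t}$ has mean zero. Adding (13) for $j=1,\dots,J$ to (14), and then using (12) and $\sum_{j=1}^J2^j\le4m$, we find

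$$\begin{aligned}\mathrm E\sum_t\epsilon_t\,r_t\cdot\Omega x_t&\le2\gamma_0\mathrm EQ_0+3\sum_{j=1}^J\gamma_j\mathrm EQ_j+\frac14\mathrm EV+\frac{\mathrm EN}{8\gamma_J}\\&\le12\kappa JM+\Big(\frac8{272}+\frac{60}{272}+\frac14\Big)\mathrm EV+\frac{34M}m\mathrm EN.\end{aligned}$$

The last expression equals $R_0+\frac12\mathrm EV+\frac\beta2\mathrm EN$. □

**Proof of Theorem 4.** Taking the supremum over all strategies, define

$$U(\Theta)=\sup\ \mathrm E\Big[h\Big(\Theta+\sum_t\epsilon_tr_tx_t^{\mathrm T}\Big)-\frac12\sum_{t:\,r_t\ne0}\big(\|r_t\|^2+\beta\big)\Big].$$

The function $U$ is convex, being a supremum of convex functions. The empty strategy, the subadditivity of $h$ and Lemma 5 give

$$h(\Theta)\le U(\Theta)\le h(\Theta)+R_0,\qquad U(\Theta+\Theta')\le U(\Theta)+h(\Theta'). \tag{15}$$

A strategy may start with any pair $(x,r)$ and then continue with either of two strategies, according to $\epsilon_1$. We pad the shorter one with steps that have $r_t=0$. This shows that

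$$U(\Theta+rx^{\mathrm T})+U(\Theta-rx^{\mathrm T})-2U(\Theta)\le\|r\|^2+\beta. \tag{16}$$

Let $G$ be a nondegenerate centered Gaussian matrix, scaled so that $\mathrm Eh(G)\le M$, and put $P(\Theta)=\mathrm EU(\Theta+G)$. Then $P$ is smooth and convex. By Jensen's inequality $P\ge U\ge h$, and by (15) we have $P(0)\le R_0+M$. This gives the first condition in (8) with $R=R_0+M$.

The function $P$ inherits (16). For $P$, the left-hand side of (16) is the sum of the two nonnegative divergences $\Delta_\psi(\Theta\pm rx^{\mathrm T},\Theta)$, so the second condition in (8) holds as well. Finally, $P$ inherits the last inequality in (15). Hence $\langle\psi(\Theta),\Theta'\rangle\le h(\Theta')$ for all $\Theta'$, which means that $\psi(\Theta)\in\mathcal W$.

We have $2(R+\ell\beta)=M(144J^2\Lambda+2+136\,\ell/m)$, where $J\le\log_2(2m)$ and $\Lambda\le3k\ln(2km)$. Part (a) now follows from Proposition 3.

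For part (b), run the given algorithm on targets with $k$ equal rows, and average its $k$ predictions. By convexity of the square, this is an algorithm for $\mathcal V$ with total squared error at most $M/k$. Apply the construction above to $\mathcal V$ with one output, and sum the resulting potential over the rows. The sum satisfies (8) with $R$ and $\beta$ multiplied by $k$, which gives (b).

Part (c) needs only a different choice of $G$ and is proved in Appendix A. □

We close the section with a consequence for real-valued function classes on arbitrary domains. Let the class be convex, uniformly bounded and closed under pointwise limits. A strategy involves only finitely many inputs, so Lemma 5 applies to the restriction of the class to those inputs. Taking all $r_t$ equal and optimizing their value shows that the unnormalized sequential Rademacher complexity for length $\ell$ is at most $\sqrt{\ell A}$, with $A$ as in part (a). If $M_m=o(m)$, then letting first $\ell$ and then $m$ tend to infinity shows that this complexity is $o(\ell)$. For convex classes, sublinear noise-free loss thus implies on-line learnability with arbitrary noise, in the sense of Rakhlin, Sridharan, and Tewari (2015).

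## 5. Lower bounds

We now show that the exponent 3 and the factor $k$ in Theorem 4(a) are both needed. In this section the transfer function is the identity. We call a value $A$ *achievable for length $\ell$* if, for every $K>0$, some algorithm satisfies the bound (2) for all $\Omega\in\mathcal W$ and all sequences of length $\ell$ with inputs in $\mathcal X$. The algorithm need not be additive.

**Theorem 6.** *(a) There is an absolute constant $c_0>0$ with the following property. For infinitely many $\ell$, there is a convex problem with one output and $M_\ell>0$ in which every value achievable for length $\ell$ satisfies*

$$A\ge c_0\,M_\ell\,\frac{\ln^3\ell}{(\ln\ln\ell)^2}.$$

*(b) For every $k\ge2$, there is a convex problem with $k$ outputs and $M_\infty\le2$ in which every value achievable for length $k-1$ satisfies $A\ge(k-1)/2$.*

These lower bounds concern the constant in the relative loss bound. They do not exclude that some additive algorithm does better on noise-free data than this constant suggests. We also leave open whether the factor $(\ln\ln\ell)^2$ can be removed.

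The first lemma is the usual argument with random outcomes. It does not use convexity.

**Lemma 7.** *Suppose that some strategy of length $\ell$ with all $\|r_t\|=1$ has $\mathrm Eh(\sum_t\epsilon_tr_tx_t^{\mathrm T})\ge\Gamma\ge0$. Then every value achievable for length $\ell$ satisfies $A\ge\Gamma^2/(2\ell)$.*

**Proof:** Use the outcomes $y_t=s\epsilon_tr_t$ and let $s\to\infty$. Every algorithm has expected loss at least $\ell s^2/2$. The matrix that attains $h$ has expected loss at most $\ell s^2/2-s\Gamma+O(1)$. We may take $K=\ell s^2/2+O(s)$. Then (2) gives $s\Gamma\le s\sqrt{2\ell A}+O(1)$. □

For part (a), we first build a finite class that is easy to learn when each outcome comes with a *hint* of logarithmic length. The proof of the theorem will then hide the hints in the outcomes and make the class convex.

The main difficulty is that one short hint must help at many scales at once. The hint will be a sum modulo 2 of information about all scales. Later trials reveal the terms from the fine scales, and subtracting them uncovers the coarse ones.

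**Lemma 8.** *Let $d\ge8$ be an integer, and put $q=\lceil d\ln d\rceil$, $B=dq$ and $T=qB^d$. For each $\epsilon=(\epsilon_0,\dots,\epsilon_{T-1})\in\{-1,1\}^T$, there is a function $g_\epsilon$ from the sign strings of length less than $T$ to $[1,3]$. There is also a hint for each pair $(\epsilon,v)$ of a target and an input. They have the following properties.*

*(i) There are at most $T^9$ different hints, and the hint determines $g_\epsilon(v)$.*

*(ii) Some algorithm that sees the hint after each trial has total squared error at most $79$, for every target $g_\epsilon$ and every input sequence.*

*(iii) For uniformly random $\epsilon$, we have $\mathrm E\sum_{t<T}\epsilon_t\,g_\epsilon(\epsilon_0,\dots,\epsilon_{t-1})\ge d\sqrt{qT}/4$.*

**Proof:** Put $w_j=qB^j$ for $0\le j\le d$. For each level $j=1,\dots,d$, divide $\{0,\dots,T-1\}$ into consecutive *$j$-blocks* of length $B^j$, and also into consecutive *$j$-windows* of length $w_j$. Let $H_j(t)$ be the $j$-window containing $t$. For $j<d$, the *parent* of a $j$-window is the $(j+1)$-window containing it. The *sign* of a block is the sign of the sum of $\epsilon$ over the block, with ties counted as $+1$. Let $\chi_j(t)$ be the sign of the $j$-block containing $t$.

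For an input $v$ of length $t$, let $\tau\le t$ be the length of the longest common prefix of $v$ and $\epsilon$. Define

$$f_\epsilon(v)=\sum_{j=1}^dB^{j/2}\chi_j(t)\Big(1-\frac{t-\tau}{w_j}\Big)_+,\qquad g_\epsilon=2+\frac{f_\epsilon}{2B^{d/2}}. \tag{17}$$

Since $|f_\epsilon|\le2B^{d/2}$, the values of $g_\epsilon$ lie in $[1,3]$.

In (iii) we always have $\tau=t$. A sum of $B^j$ random signs has expected absolute value at least $B^{j/2}/2$, by Khintchine's inequality. Each level therefore contributes at least $T/2$ to $\mathrm E\sum_t\epsilon_tf_\epsilon(\epsilon_0,\dots,\epsilon_{t-1})$. As $B^d=T/q$, this proves (iii).

For a $j$-window $H$, let $\sigma(H)\in\{0,1\}^{3q}$ list the signs of the $j$-blocks in $H$ and in the next two $j$-windows, padded with zeros past the end. Let $\bar\sigma(H)$ be the sum modulo 2 of $\sigma$ over $H$ and all its ancestors. The hint consists of

- the numbers $t$ and $\tau$, and the signs $\chi_1(t),\dots,\chi_d(t)$;
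- the vector $\bar\sigma(H_1(\tau))$;
- the vector $\sigma(H_j(\tau))$ for the least $j\ge1$ with $t-\tau<w_j$.

There are at most $T^22^{d+6q}$ hints. Since $d\le q\le\ln T$, this proves (i).

It remains to prove (ii). We describe an algorithm that predicts $f_\epsilon$. At the first trial it predicts 0, with squared error at most $4T/q$. After that, call the largest value of $\tau$ seen so far the *frontier* $F$. Call the values taken by the frontier *stops*. The algorithm knows $\epsilon_0,\dots,\epsilon_{F-1}$, so it can compute $\tau'=\min\{\tau,F\}$ for a new input. It evaluates (17) with $\tau'$ in place of $\tau$, and with 0 in place of each sign not determined by the earlier trials.

Say that the trial *misses* the $j$-block containing $t$ if the sign of this block is undetermined and $t-\tau'<w_j$. The hint then reveals the sign, so each block is missed at most once. Let $\delta=\tau-\tau'$ be the advance of the frontier. The error of the prediction is at most

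$$\sum_j\sqrt{w_j/q}\,\min\{1,\delta/w_j\}+\sum_{j\text{ missed}}B^{j/2}\ \le\ 4\sqrt{\delta/q}+2\Big(\sum_{j\text{ missed}}B^j\Big)^{1/2},$$

where we summed geometric series with ratio $B^{-1/2}\le1/2$. The advances add up to at most $T$. Hence the total squared error is at most $36T/q+8D$, where $D$ is the total length of the missed blocks. We shall show that $D\le35T/q$. Dividing by $4B^d=4T/q$ then gives (ii).

A missed $j$-block is not contained in $[0,F)$, and it contains $t<F+w_j$. It therefore lies in the window $H=H_j(F)$ or in the next one. We *assign* the miss to $H$. Let $H^-$ be the $j$-window preceding $H$. At most $2q$ misses are assigned to $H$, and none is assigned once $\sigma(H)$ or $\sigma(H^-)$ is known.

For a $j$-window $H$ that contains a stop, let $s_H$ be its first stop. Then

$$\bar\sigma(H)\text{ is known as soon as }F\ge s_H+3w_{j-1}. \tag{18}$$

Indeed, an earlier hint contained $\bar\sigma(H_1(s_H))$. This differs from $\bar\sigma(H)$ by the terms $\sigma(H_i(s_H))$ with $i<j$, which depend only on the components of $\epsilon$ before position $s_H+3w_{j-1}$.

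Let $H$ be a $j$-window that contains a stop and has a parent $H'$. Call $H$ *early* if it begins before $s_{H'}+3w_j$. Each parent has at most four early children. The misses assigned to early windows thus have total length at most

$$\sum_{j<d}\frac T{w_{j+1}}\cdot4\cdot2qB^j\le\frac{8dT}B=\frac{8T}q.$$

Now let $H$ contain a stop and not be early. While $F\in H$, the vector $\bar\sigma(H')$ is known by (18); for $j=d$ we take it to be zero. So $\sigma(H)$ is known once $F\ge s_H+3w_{j-1}$. We claim that at most three misses are assigned to $H$.

A block missed with $t<s_H+4w_{j-1}$ meets the interval $[s_H,s_H+4w_{j-1})$. This interval has length at most $B^j$, so there are at most two such blocks. A miss with $t\ge s_H+4w_{j-1}$ is the last one assigned to $H$. If $\tau\ge s_H+3w_{j-1}$, this is because $\sigma(H)$ becomes known. Otherwise we have $w_{j-1}<t-\tau<w_j$, so the hint contains $\sigma(H_j(\tau))$. Since $\tau>s_H-w_j$, either $H_j(\tau)$ is $H^-$ or $H$, or the frontier has left $H$. This proves the claim. In particular, the single $d$-window contributes at most $3T/q$ to $D$.

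Finally, let $j<d$ and let $H$ not be early. Then $H^-$ has the same parent, and there is a stop before $H^-$. If the first half of $H^-$ contains a stop, then (18) shows that $\sigma(H^-)$ is known whenever $F\in H$, and no miss is assigned to $H$. Otherwise, that half lies between two consecutive stops at a distance $\delta\ge w_j/2$, and the second of them lies in $H^-\cup H$. We charge the misses assigned to $H$ to this pair of stops.

A pair at distance $\delta$ is charged by at most two windows at each level with $w_j\le2\delta$. Its total charge is at most $\sum_{j:\,w_j\le2\delta}6w_j/q\le24\delta/q$. Summing over the pairs gives at most $24T/q$. Altogether $D\le(8+3+24)T/q$, as required. □

**Proof of Theorem 6.** For part (b), use Example 2 and apply Lemma 7 with $x_t=e_t$, with every $r_t$ equal to the first unit vector, and with $\Gamma=\ell=n$.

For part (a), we start from Lemma 8. All implied constants below are absolute. Number the hints $1,\dots,Q$, and let $\bar a_i\in[1,3]$ be the value determined by hint $i$. Put $\zeta=1/(4TQ^4)$.

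We choose $a_i=\bar a_ie^{\xi_i}$ with $0\le\xi_i\le1/T$ so that the numbers $\ln(a_i/a_{i'})$ for $i\ne i'$, together with 0, are at mutual distances at least $\zeta$. To see that this is possible, draw the $\xi_i$ independently and uniformly. Each of the fewer than $Q^4$ differences is an affine function of the $\xi_i$ with some nonzero integer coefficient. It is within $\zeta$ of zero with probability at most $2\zeta T=1/(2Q^4)$, so a good choice exists.

Let $\tilde g_\epsilon(v)=a_i$, where $i$ is the hint for $(\epsilon,v)$. Then $1\le\tilde g_\epsilon\le4$ and $|\tilde g_\epsilon-g_\epsilon|\le6/T$.

Next we make the class convex. Put $\theta=\zeta/20$, $N=T/\theta$ and $\ell=NT$. A *node* is a sequence $u$ of fewer than $N$ vectors from $\{-1,1\}^T$. The inputs are the pairs $(u,v)$ of a node and a sign string of length less than $T$, which we identify with the unit vectors of $\mathbf R^n$. Each sequence $(\epsilon^1,\dots,\epsilon^N)$ defines a weight vector. Its value at $(u,v)$ is $\tilde g_{\epsilon^{i+1}}(v)$ if $u=(\epsilon^1,\dots,\epsilon^i)$ for some $i$, and 0 otherwise. Let $\mathcal W$ be the convex hull of these weight vectors.

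Apply Lemma 8(iii) $N$ times in succession, each time at the node formed by the earlier signs. This gives a strategy of length $\ell$ with

$$\Gamma=N\big(d\sqrt{qT}/4-6\big)\ge Nd\sqrt{qT}/5.$$

By Lemma 7, every achievable value satisfies

$$A\ge Nd^2q/50. \tag{19}$$

We now show that $M_\ell=O(N)$. A target in $\mathcal W$ is given by a probability distribution on the sequences $(\epsilon^1,\dots,\epsilon^N)$. Let $p_u$ be the probability of the prefix $u$. The outcome at $(u,v)$ is $\sum_\epsilon p_{u\epsilon}\,\tilde g_\epsilon(v)$, which lies in $[p_u,4p_u]$. Call $u$ *pure* if $p_{u\epsilon}\ge(1-\theta)p_u$ for some $\epsilon$.

The algorithm treats each node separately. At the first trial at $u$, it predicts 0 and observes an outcome $y^*\in[p_u,4p_u]$. If $y^*=0$, it continues to predict 0 and makes no errors at $u$. So assume $y^*>0$.

Suppose that $u$ is pure. Every outcome at $u$ is then within $3\theta p_u$ of $p_ua_i$, where $i$ is the hint for the dominant $\epsilon$. The logarithm of the ratio of two outcomes is therefore within $8\theta<\zeta/2$ of the corresponding $\ln(a_i/a_{i'})$. This ratio tells whether the two hints are equal, and it identifies both if they are not.

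Accordingly, the algorithm predicts $y^*$ until it sees a second distinct hint. From then on it can decode all past and future hints at $u$, and it knows $p_u$ up to a relative error of $3\theta$. It runs the algorithm of Lemma 8(ii), clips its predictions to $[1,3]$, and multiplies them by the estimate of $p_u$. If there are $\ell_u$ trials at a pure node, their total squared error is

$$O\big(p_u^2(1+\ell_u/T^2)\big). \tag{20}$$

The algorithm does not know whether $u$ is pure. It follows the procedure above in any case, predicting 0 whenever the decoding fails. Each trial then has squared error $O(p_u^2)$.

If the total squared error at $u$ ever exceeds $T(y^*)^2$, the algorithm switches to exponentiated gradient at this node. It uses the $2^T$ features $y^*\tilde g_\epsilon$ and one zero feature. The target is a convex combination of these, because $y^*\ge p_u$. For a convex combination of $n'$ features bounded by $X$, exponentiated gradient has total squared error $O(X^2\ln n')$ (Kivinen & Warmuth, 2001, Section 4). Here this is $O(T(y^*)^2)$. The switch therefore increases the error at $u$ by at most a constant factor, so (20) remains valid for pure nodes. Moreover, every node now has error $O(Tp_u^2)$.

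There are $N$ levels of nodes, so $\sum_up_u^2\le N$. The differences $p_u^2-\sum_\epsilon p_{u\epsilon}^2$ are nonnegative, and their sum over all nodes telescopes to at most 1. At a node that is not pure, this difference is at least $\theta p_u^2$. Hence the sum of $p_u^2$ over such nodes is at most $1/\theta$. Combining these estimates,

$$M_\ell=O\big(N+\ell/T^2+T/\theta\big)=O(N).$$

Clearly $M_\ell>0$. By (19), the ratio $A/M_\ell$ is at least a constant times $d^3\ln d$. Since $T\le\ell\le T^{O(1)}$, we have $\ln\ell=\Theta(d\ln d)$. Thus $d^3\ln d$ has the order of $\ln^3\ell/(\ln\ln\ell)^2$, and letting $d$ grow proves (a). □

## Appendix A: One parameterization function for all lengths

We prove Theorem 4(c). Take $m=kn^3$, and let $U$, $R_0$ and $\beta=68M/m$ be as in Section 4. The idea is to smooth $U$ enough to remove the slack in (16).

Choose a basis $x^{(1)},\dots,x^{(n')}$ of the span of $\mathcal X$ that consists of points of $\mathcal X$ and spans a parallelepiped of maximal volume. By Cramer's rule, every $x\in\mathcal X$ can be written as $\sum_ia_ix^{(i)}$ with all $|a_i|\le1$. Let $g_1,\dots,g_{n'}$ be independent standard Gaussian vectors in $\mathbf R^k$, and put

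$$G_1=\sqrt{n\beta}\sum_ig_i\,(x^{(i)})^{\mathrm T}.$$

Since $G_1$ is centered, (6) gives

$$\mathrm Eh(G_1)\le\sqrt{n\beta}\cdot n\sqrt k\cdot2\sqrt M\le17M.$$

Let $G$ be the Gaussian matrix from Section 4, independent of $G_1$, and define $P(\Theta)=\mathrm EU(\Theta+G+G_1)$. As before, $P$ is smooth and convex, and its gradient $\psi$ has values in $\mathcal W$. The first condition in (8) holds with $R=R_0+18M$.

Fix $Z=rx^{\mathrm T}$ with $\|r\|=1$ and $x\in\mathcal X$. We have $Z=\sum_i(a_ir)(x^{(i)})^{\mathrm T}$, and the coefficient vector $(a_ir)_i$ has squared norm at most $n$. Comparing covariances, we can write $G+G_1$, in distribution, as $G'+\sqrt\beta\,\xi Z$. Here $\xi$ is a standard Gaussian variable and $G'$ is an independent centered Gaussian matrix.

Condition on $G'$ and put $f(s)=U(\Theta+G'+sZ)$. By convexity and (16),

$$0\le f(s)+f(-s)-2f(0)\le s^2+\beta.$$

Differentiating the Gaussian density twice, we obtain

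$$\begin{aligned}\frac{d^2}{ds^2}\,\mathrm Ef(s+\sqrt\beta\,\xi)\Big|_{s=0}&=\frac1{2\beta}\,\mathrm E\Big[(\xi^2-1)\big(f(\sqrt\beta\,\xi)+f(-\sqrt\beta\,\xi)-2f(0)\big)\Big]\\&\le\frac12\,\mathrm E\big[\xi^2(\xi^2+1)\big]=2.\end{aligned}$$

Averaging over $G'$ gives $\langle Z,\mathrm D\psi(\Theta)Z\rangle\le2$ for every $\Theta$. By Taylor's theorem, the second condition in (8) now holds with no slack. Proposition 3 applies to every length with

$$A=2(R_0+18M)=O(kM\ln^3(2kn)),$$

which proves Theorem 4(c).

In the notation of Kivinen and Warmuth, we have shown that $b\le2$. Since $\psi(\Theta)\in\mathcal W$, we also have $\Delta_\psi(0,\Theta)\le P(0)-P(\Theta)+h(\Theta)\le R$ for every $\Theta$. Hence their product $bR$ is at most $A$. □
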